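# A Short Convergence Proof for the Non-Lipschitz Inertial Contraction-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babu, Irfan, Yao and Zhao state that an inertial contraction-type method for monotone variational inclusions converges weakly when the single-valued operator is merely continuous. That statement is false as printed, for two independent reasons, and we give a counterexample for each. We give a short proof of the corrected theorem, which contains every case in which the original argument is valid. After a change of variable, the proof rests on the decrease of a sum of two squared distances. It covers the optimal range of inertia, endpoint included, and the inertial parameters need not be monotone. The same inequality gives the $\mathcal O(1/\sqrt k)$ rate and strong convergence.

**Keywords:** Hilbert space; monotone inclusion; inertial method; line search; weak convergence

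**Mathematics Subject Classification:** 47J25; 47H05; 65K15

## 1 Introduction

Convex minimization problems, saddle-point problems and variational inequalities can all be written as inclusions. Let $\mathcal H$ be a real Hilbert space, let $\mathcal A:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone, and let $\mathcal B:\mathcal H\to\mathcal H$ be monotone. The problem is to

$$\text{find } p\in\Omega:=(\mathcal A+\mathcal B)^{-1}(0).$$

Tseng [14] treated non-Lipschitz $\mathcal B$ by correcting the forward-backward step and choosing its length by a line search. Briceño-Arias and Davis [7, Theorem 2.3] proved weak convergence of such a method when either the step sizes stay away from zero or $\mathcal B$ is uniformly continuous on weakly compact sets. The same alternative appears in the recent work [10, Theorem 4.5].

Alvarez and Attouch [1] added to the proximal point method the inertial step

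$$w_k=u_k+\vartheta_k(u_k-u_{k-1}),\qquad 0\le\vartheta_k\le\vartheta_{k+1}\le\vartheta<\tfrac13 .$$

With a relaxation factor $\gamma\in(0,2)$, the bound on $\vartheta$ becomes $\gamma\vartheta(1+\vartheta)<(2-\gamma)(1-\vartheta)^2$; see [2, 4, 9]. In particular, Alves, Eckstein, Geremia and Melo [2] obtained this range for an inertial version of the projection method of Solodov and Svaiter [13].

Recently, Babu, Irfan, Yao and Zhao [5] combined inertia, a line search and a projection step in Algorithm 1 below. Their main result [5, Theorem 3] asserts weak convergence for every continuous monotone $\mathcal B$. Its proof uses the standing condition

$$0\le\vartheta_k\le\vartheta_{k+1}\le\vartheta<\frac{\mathcal E}{\mathcal E+\max\{1,\mathcal E\}},\qquad \mathcal E=\frac{2-\gamma}{\gamma}\Big(\frac{1-\sigma}{1+\sigma}\Big)^4, \tag{1}$$

where $\sigma$ is the line search tolerance. **The result cannot be proved in this form, because it is false.**

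- Condition (1) allows too much inertia. The iterates can diverge in the plane with $\mathcal B=0$ (Example 1).
- The bound $\inf_k\lambda_k>0$ on the step sizes, claimed in [5, Proposition 3], can fail. In infinite dimensions weak convergence can fail with it, however small the inertia (Example 2).

Our goal is a short proof of the corrected statement, Theorem 1. The simplest earlier treatment of the inertial term that we know is that of Maulén, Fierro and Peypouquet [9, Section 2]. Like [1, 2, 5], it uses an energy of the type

$$\|u_k-p\|^2-\vartheta_{k-1}\|u_{k-1}-p\|^2+c_k\|u_k-u_{k-1}\|^2 .$$

Three arguments are then made. The energy decreases, by the monotonicity of $\{\vartheta_k\}$. It is bounded below, by a recursion or by contradiction. Finally $\|u_k-p\|$ converges, by summing the positive parts of the increments of its square.

We use instead

$$\|z_k-p\|^2+\|z_k-u_k\|^2,$$

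where $z_k$ is the point at which the iterates would come to rest if only inertia acted from step $k$ on. One identity shows that this quantity decreases. The second and third arguments are no longer needed, and neither is the monotonicity of $\{\vartheta_k\}$.

The point $z_k$ is not new. It is the usual auxiliary point of accelerated and heavy-ball methods for minimization [8, 11], and our weights $t_k$ are those of Attouch and Cabot [3, 4] up to a shift of index. Our treatment of the projection step follows [13], and that of the line search follows [7, 14]. What we have not seen elsewhere is the energy inequality of Lemma 3, the resulting convergence for arbitrary $\vartheta_k\in[0,\vartheta]$ up to the endpoint, and the counterexamples to [5].

Section 2 lists the standard facts that we use. Section 3 proves weak convergence and the rate, and Section 4 proves strong convergence. Section 5 contains the counterexamples, on which none of the proofs depends.

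## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For $\lambda>0$, the resolvent $J_{\lambda\mathcal A}=(I+\lambda\mathcal A)^{-1}$ of a maximal monotone operator is single-valued, everywhere defined and nonexpansive. By definition,

$$a\in\mathcal Av\iff v=J_{\lambda\mathcal A}(v+\lambda a). \tag{2}$$

**Lemma 1** [6, Corollaries 20.28 and 25.5, Proposition 20.38]. *Let $\mathcal A$ be maximal monotone and let $\mathcal B:\mathcal H\to\mathcal H$ be monotone and continuous. Then $\mathcal A+\mathcal B$ is maximal monotone. In particular, if $\xi_k\in(\mathcal A+\mathcal B)y_k$, $\xi_k\to0$ and $y_k\rightharpoonup y$, then $y\in\Omega$.*

**Lemma 2** (Opial; [6, Lemma 2.47]). *Let $\Omega\subseteq\mathcal H$ be nonempty. Suppose that $\|u_k-p\|$ converges for each $p\in\Omega$, and that every weak subsequential limit of $\{u_k\}$ lies in $\Omega$. Then $\{u_k\}$ converges weakly to a point of $\Omega$.*

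## 3 Weak Convergence

Conditions (A1)–(A3) and the iteration are those of [5]. Conditions (A4) and (A5) are the two corrections.

**Assumption 1.**

- (A1) $\Omega\ne\emptyset$.
- (A2) $\mathcal A$ is maximal monotone with domain $\mathcal H$.
- (A3) $\mathcal B:\mathcal H\to\mathcal H$ is monotone and continuous.
- (A4) $0\le\vartheta_k\le\vartheta<1$ for all $k$, and
$$\gamma\vartheta(1+\vartheta)\le(2-\gamma)(1-\vartheta)^2. \tag{3}$$
- (A5) Either $\inf_k\lambda_k>0$, or $\mathcal B$ is uniformly continuous on bounded sets.

**Algorithm 1** [5, Algorithm 2]. Fix $s>0$, $\mu,\sigma\in(0,1)$, $\gamma\in(0,2)$ and $u_0,u_1\in\mathcal H$. For $k=1,2,\dots$ do the following.

*Step 1.* Put $w_k=u_k+\vartheta_k(u_k-u_{k-1})$.

*Step 2.* Write $v_k(\lambda)=J_{\lambda\mathcal A}(w_k-\lambda\mathcal Bw_k)$. Let $\lambda_k$ be the first of the numbers $\lambda=s,s\mu,s\mu^2,\dots$ for which

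$$\lambda\|\mathcal Bw_k-\mathcal Bv_k(\lambda)\|\le\sigma\|w_k-v_k(\lambda)\|, \tag{4}$$

and put $v_k=v_k(\lambda_k)$.

*Step 3.* Put $\phi_k=w_k-v_k-\lambda_k(\mathcal Bw_k-\mathcal Bv_k)$.

*Step 4.* Stop if $\phi_k=0$. Otherwise put

$$u_{k+1}=w_k-\gamma\delta_k\phi_k,\qquad \delta_k=\frac{\langle w_k-v_k,\phi_k\rangle}{\|\phi_k\|^2}.$$

**Remark 1.** (a) In finite dimensions, (A5) follows from (A3).

(b) Assumption 1 holds whenever the argument of [5] applies. That argument uses $\inf_k\lambda_k>0$. Just before its inequality (30), it also uses $\vartheta(1+\max\{1,\mathcal E\})<\mathcal E(1-\vartheta)$, which does not follow from (1). Since $\vartheta+\mathcal E(1-\vartheta)\le\max\{1,\mathcal E\}$, this requirement gives $\vartheta(1+\vartheta)<\mathcal E(1-\vartheta)^2$. Hence it implies (3) with strict inequality.

By (2), every trial step in the line search produces a vector

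$$\xi_k(\lambda):=\frac{w_k-v_k(\lambda)}{\lambda}-\big(\mathcal Bw_k-\mathcal Bv_k(\lambda)\big)\in(\mathcal A+\mathcal B)v_k(\lambda).$$

We have $\xi_k(\lambda_k)=\phi_k/\lambda_k$, and

$$\|\xi_k(\lambda)\|\le(1+\sigma^{-1})\|\mathcal Bw_k-\mathcal Bv_k(\lambda)\|\quad\text{if }\lambda\text{ violates (4)}. \tag{5}$$

**Proposition 1.** *Under (A2) and (A3), Step 2 terminates. If $\phi_k=0$, then $v_k\in\Omega$. Otherwise*

$$(1-\sigma)\|w_k-v_k\|\le\|\phi_k\|,\qquad \tfrac12\le\delta_k\le(1-\sigma)^{-1}. \tag{6}$$

*Proof.* For any $a\in\mathcal Aw_k$, (2) and nonexpansiveness give $\|w_k-v_k(\lambda)\|\le\lambda\|a+\mathcal Bw_k\|$. Suppose that all trials violate (4). Along them $v_k(\lambda)\to w_k$, and $\xi_k(\lambda)\to0$ by (5), so $w_k\in\Omega$ by Lemma 1. We may then take $a=-\mathcal Bw_k$. This gives $v_k(\lambda)=w_k$, so (4) holds, a contradiction.

The second claim follows from $\phi_k/\lambda_k\in(\mathcal A+\mathcal B)v_k$.

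Finally, (4) says that $\|\phi_k-(w_k-v_k)\|\le\sigma\|w_k-v_k\|$. This gives the first inequality in (6), and Cauchy–Schwarz then gives the upper bound on $\delta_k$. Squaring gives $\|\phi_k\|^2\le2\langle w_k-v_k,\phi_k\rangle$, that is, $\delta_k\ge\frac12$. ∎

From now on we assume that the algorithm does not stop. Define

$$t_k=1+\vartheta_{k+1}+\vartheta_{k+1}\vartheta_{k+2}+\cdots\in\Big[1,\frac1{1-\vartheta}\Big],\qquad z_k=u_k+t_k(w_k-u_k).$$

Since $t_{k+1}\vartheta_{k+1}=t_k-1$, we also have $z_{k+1}=u_k+t_k(u_{k+1}-u_k)$. Thus the dilation with centre $u_k$ and ratio $t_k$ sends $w_k$ to $z_k$ and $u_{k+1}$ to $z_{k+1}$. In terms of

$$m_k=z_k-u_k,\qquad h_k=z_{k+1}-z_k,\qquad r_k=1-1/t_k\in[0,\vartheta],$$

this gives

$$h_k=-t_k\gamma\delta_k\phi_k,\qquad z_k-w_k=r_km_k,\qquad m_{k+1}=r_k(m_k+h_k). \tag{7}$$

For $0\le r<1$, put

$$\kappa(r)=\frac{2(1-r)}\gamma-1-\frac{2r^2}{1-r}=\frac{(2-\gamma)(1-r)^2-\gamma r(1+r)}{\gamma(1-r)} .$$

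Then (3) means $\kappa(\vartheta)\ge0$. Since $\kappa'\le-1$, we have $\kappa(r_k)\ge\kappa(\vartheta)+(\vartheta-r_k)$.

**Lemma 3.** *Assume (A1)–(A4). Let $p\in\Omega$ and $E_k=\|z_k-p\|^2+\|m_k\|^2$. Then*

$$E_k-E_{k+1}\ge\kappa(r_k)\|h_k\|^2+\|m_{k+1}-m_k\|^2+\gamma\langle\phi_k,v_k-p\rangle, \tag{8}$$

*and all three terms on the right are nonnegative.*

*Proof.* We omit the index $k$ from $h,m,r,\phi,w,v$. Monotonicity of $\mathcal A+\mathcal B$ gives $\langle\phi,v-p\rangle\ge0$. By (7), the definition of $\delta_k$, and $2t_k\delta_k\ge1$,

$$\langle h,w-v\rangle=-\frac{1-r}\gamma\|h\|^2,\qquad 2\langle h,v-p\rangle\le-\gamma\langle\phi,v-p\rangle .$$

Since $z_{k+1}=z_k+h$ and $z_k-p=rm+(w-v)+(v-p)$, it follows that

$$\|z_k-p\|^2-\|z_{k+1}-p\|^2\ge\Big(\frac{2(1-r)}\gamma-1\Big)\|h\|^2-2r\langle h,m\rangle+\gamma\langle\phi,v-p\rangle .$$

Since $m_{k+1}=r(m+h)$, we also have

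$$\|m\|^2-\|m_{k+1}\|^2=2r\langle h,m\rangle-\frac{2r^2}{1-r}\|h\|^2+\frac{1+r}{1-r}\|m_{k+1}-m\|^2,$$

both sides being equal to $(1-r^2)\|m\|^2-2r^2\langle h,m\rangle-r^2\|h\|^2$. Adding the last two displays proves (8). ∎

**Lemma 4.** *Under (A1)–(A4), $h_k\to0$ and $m_k\to0$. If (3) is strict, both sequences are square summable.*

*Proof.* Since $E_k\ge0$, each term on the right of (8) is summable, and $\{z_k\}$ is bounded. By (7),

$$(1-r_k)m_k=r_kh_k-(m_{k+1}-m_k). \tag{9}$$

If (3) is strict, then $\kappa(r_k)\ge\kappa(\vartheta)>0$. So $\{h_k\}$ is square summable, and by (9) so is $\{m_k\}$.

If equality holds in (3), then $\vartheta>0$, and (8) still gives $(\vartheta-r_k)h_k\to0$ and $m_{k+1}-m_k\to0$. Now (9) reads $m_k=\frac{\vartheta}{1-\vartheta}h_k+o(1)$, so $h_{k+1}-h_k\to0$. For each fixed $N$ we therefore have $Nh_k=z_{k+N}-z_k+o(1)$. As $\{z_k\}$ is bounded and $N$ is arbitrary, $h_k\to0$, and hence $m_k\to0$. ∎

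**Theorem 1.** *Under (A1)–(A5), the sequence $\{u_k\}$ generated by Algorithm 1 converges weakly to a point of $\Omega$. The sequences $\{v_k\}$ and $\{w_k\}$ have the same weak limit.*

*Proof.* By Lemma 4, (6) and (7),

$$\phi_k\to0,\qquad u_k-z_k\to0,\qquad w_k-z_k\to0,\qquad w_k-v_k\to0. \tag{10}$$

For each $p\in\Omega$, the sequence $E_k$ converges and $m_k\to0$, so $\|u_k-p\|$ converges. By Lemma 2, it remains to show that $\bar u\in\Omega$ whenever $u_k\rightharpoonup\bar u$ along a subsequence. We work along that subsequence, and may assume that $\lambda_k$ converges along it.

If the limit is positive, then $\xi_k(\lambda_k)=\phi_k/\lambda_k\to0$ and $v_k\rightharpoonup\bar u$. Lemma 1 gives $\bar u\in\Omega$.

If the limit is zero, then for large $k$ the trial $\lambda_k'=\lambda_k/\mu$ violated (4). Put $y_k=v_k(\lambda'_k)$. By (2),

$$v_k=J_{\lambda_k'\mathcal A}\big(v_k+\mu^{-1}(w_k-v_k)-\lambda_k'\mathcal Bw_k\big),$$

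so $\|y_k-v_k\|\le(\mu^{-1}-1)\|w_k-v_k\|\to0$. Thus $y_k-w_k\to0$ and $y_k\rightharpoonup\bar u$. In this case the second alternative of (A5) holds, so $\mathcal Bw_k-\mathcal By_k\to0$. By (5), $\xi_k(\lambda_k')\to0$, and Lemma 1 again gives $\bar u\in\Omega$. ∎

The rate stated in [5, Theorem 4] does not need (A5).

**Theorem 2.** *Assume (A1)–(A4), with (3) strict. Then $\sum_k\|u_k-v_k\|^2<\infty$. In particular,*

$$\min_{1\le j\le k}\|u_j-v_j\|=\mathcal O(1/\sqrt k).$$

*Proof.* By (6) and (7), $\|u_k-v_k\|\le\|m_k\|+\frac{2}{\gamma(1-\sigma)}\|h_k\|$. Apply Lemma 4. ∎

## 4 Strong Convergence

Under strong monotonicity, continuity of $\mathcal B$ is enough. We use the fact that a monotone operator is bounded on a neighbourhood of each interior point of its domain [12].

**Theorem 3.** *Assume (A1)–(A4), and let $\mathcal A$ be $\beta$-strongly monotone, that is, $\mathcal A-\beta I$ is monotone with $\beta>0$. Then $\{u_k\}$ converges strongly to the unique solution $p$. If moreover (3) is strict and $\inf_k\lambda_k>0$, then $\|u_k-p\|\le Cq^k$ for some $C>0$ and $q\in(0,1)$.*

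*Proof.* Strong monotonicity gives uniqueness of $p$, and also

$$\langle\phi_k,v_k-p\rangle\ge\beta\lambda_k\|v_k-p\|^2. \tag{11}$$

The left side is summable by (8). Neither (10) nor the convergence of $\|u_k-p\|$ used (A5), so $\|u_k-p\|$ and $\|v_k-p\|$ have a common limit.

Suppose that this limit is positive. Then $\sum_k\lambda_k<\infty$. Choose $\rho>0$ such that $\mathcal A+\mathcal B$ is bounded on the closed ball of radius $\rho$ about $p$. Put $x_k=p+\rho\phi_k/\|\phi_k\|$ and take $\eta_k\in(\mathcal A+\mathcal B)x_k$. From $\langle\phi_k-\lambda_k\eta_k,v_k-x_k\rangle\ge0$ we get

$$\rho\|\phi_k\|\le\langle\phi_k,v_k-p\rangle+\lambda_k\|\eta_k\|\,\|v_k-x_k\| .$$

The right side is summable, so $\sum_k\|h_k\|<\infty$ by (6) and (7). Hence $z_k$, $u_k$ and $w_k$ converge strongly to a point $\bar u$. The proof of Theorem 1 used (A5) only to obtain $\mathcal Bw_k-\mathcal By_k\to0$, and this now follows from continuity at $\bar u$. Thus $\bar u\in\Omega=\{p\}$, a contradiction.

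For the last claim, write $z_k-p=r_km_k+(w_k-v_k)+(v_k-p)$. Using (6), (7) and (9), and then (8) and (11), we find constants $C_1,C_2>1$ with

$$E_k\le C_1\big(\|h_k\|^2+\|m_{k+1}-m_k\|^2+\|v_k-p\|^2\big)\le C_2(E_k-E_{k+1}).$$

So $E_{k+1}\le(1-1/C_2)E_k$, and the claim follows from $\|u_k-p\|^2\le2E_k$. ∎

## 5 Counterexamples

Both examples satisfy (A1)–(A3). The first shows that (3) cannot be weakened, and the second that (A5) cannot be omitted.

**Example 1.** Let $\mathcal H=\mathbb C$, regarded as a real plane, and let $\mathcal B=0$. Then $\lambda_k=s$ and $\delta_k=1$. Take

$$s=\gamma=1,\qquad\sigma=0.01,\qquad\vartheta_k=\tfrac25,\qquad\mathcal Au=\frac{1-57i}{125}\,u,\qquad\zeta=\frac{4+3i}5 .$$

The operator $\mathcal A$ is strongly monotone. Condition (1) holds, since its upper bound exceeds $0.47$. For $u_0=1$ and $u_1=\zeta$ we find

$$w_1=\frac{18+21i}{25}=(I+\mathcal A)\zeta^2,$$

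so $u_2=\zeta^2$. By complex linearity, $u_k=\zeta^k$ for all $k$. This sequence does not converge.

The same happens for any $s,\gamma$ and any constant $\vartheta_k=\vartheta\in(0,1)$ violating (3). For $|\zeta|=1$, put

$$w=\zeta+\vartheta(\zeta-1),\qquad g=w-\zeta^2=(1-\zeta)(\zeta-\vartheta),\qquad v=w-g/\gamma .$$

Then

$$2\operatorname{Re}(g\bar v)=|w|^2-1-\frac{2-\gamma}\gamma|g|^2=|1-\zeta|^2\Big(\vartheta(1+\vartheta)-\frac{2-\gamma}{\gamma}|\zeta-\vartheta|^2\Big),$$

which is positive for $\zeta\ne1$ close to $1$. So multiplication by $g/(s\gamma v)$ is a strongly monotone operator $\mathcal A$ with $J_{s\mathcal A}w=v$. Starting from $u_0=1$ and $u_1=\zeta$, we again get $u_k=\zeta^k$.

**Example 2.** Take $s=1$, $\mu=\frac12$, $\sigma=0.9$ and $\gamma=1.9$, as in the experiments of [5]. Let $\varepsilon=2^{-N}$ with $N$ large, and let $\{\vartheta_k\}\subseteq[0,\varepsilon]$ be any sequence. For instance, a small positive constant satisfies both (1) and (3). We construct a locally Lipschitz monotone $\mathcal B$ with $\mathcal B0=0$ such that, for $\mathcal A=0$, the iterates have no weak limit.

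The idea is that a rotation run with very short steps fails to converge. We then add penalties that vanish on the orbit and force the line search to choose those steps.

Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit mass at $1$. Let $\mathcal H=L^2(\nu;\mathbb C)$ with $\langle x,y\rangle=\operatorname{Re}\int x\bar y\,d\nu$. The operator $(Sx)(\omega)=i\omega x(\omega)$ is skew and has norm $1$.

Let $\{\lambda_k\}$ list the numbers $2^{-n}$, $n\ge N$, in decreasing order, with $2^{-n}$ repeated $2^n$ times. Then

$$\lambda_k/\lambda_{k+1}\in\{1,2\},\qquad\sum_k\lambda_k=\infty,\qquad\sum_k\lambda_k^2=2\varepsilon .$$

All constants implied by $O(\cdot)$ below are absolute.

*The orbit.* Starting from $u_0=u_1=1$, run the algorithm with $\mathcal A=0$, with $S$ in place of $\mathcal B$, and with these prescribed step sizes. Writing $\chi_k=\lambda_k\omega$, we have

$$v_k=(1-i\chi_k)w_k,\qquad\phi_k=(i\chi_k+\chi_k^2)w_k,\qquad\delta_k=\frac{\|Sw_k\|^2}{\|Sw_k\|^2+\lambda_k^2\|S^2w_k\|^2}=1+O(\varepsilon).$$

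Since $\gamma-\gamma^2/2=0.095$,

$$\log(u_{k+1}/w_k)=-i\gamma\delta_k\chi_k-(0.095+O(\varepsilon))\chi_k^2 .$$

We claim that the iterates have no zeros on $[0,1]$ and that

$$\log(w_k/u_k)=ia_k\chi_k+b_k(\omega)\chi_k^2,$$

where $a_k$ is a real number and $a_k,b_k=O(\varepsilon)$. This is clear for $k=1$. If it holds for $k$, then the bounds $|a_k|,|b_k|\le1$ alone give

$$L:=\log(u_{k+1}/u_k)=i(a_k-\gamma\delta_k)\chi_k+O(\chi_k^2).$$

Hence

$$\log\frac{w_{k+1}}{u_{k+1}}=\log\big(1+\vartheta_{k+1}(1-e^{-L})\big)=i\vartheta_{k+1}(a_k-\gamma\delta_k)\chi_k+O(\varepsilon\chi_k^2).$$

As $\lambda_k\le2\lambda_{k+1}$, this proves the claim for $k+1$, with a constant independent of $k$. Consequently there are real numbers $\tau_k=(1.9+O(\varepsilon))\lambda_k$ such that

$$\log(w_{k+1}/w_k)=-i\tau_k\omega-(0.095+O(\varepsilon))\lambda_k^2\omega^2 . \tag{12}$$

By (12), $|w_k|$ and $|v_k|$ are pointwise nonincreasing in $k$. In particular $\|w_k\|^2\le2$. Moreover, with $T_k=\sum_{l<k}\tau_l$, the functions $e^{iT_k\omega}w_k$ converge uniformly to a continuous function without zeros.

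Since $T_k\to\infty$ and $\tau_k\to0$, the numbers $w_k(1)$ do not converge. Neither do the numbers $u_k(1)$, because $w_k/u_k\to1$. Evaluation at the atom $1$ is a bounded linear map, so $\{u_k\}$ has no weak limit.

*Separating the longer trial steps from the orbit.* Put $y_k=(1-2i\chi_k)w_k$, and define $e_k\in\mathcal H$ by the Lebesgue integral

$$\langle x,e_k\rangle=\operatorname{Re}\int_0^1\frac{x(\omega)}{y_k(\omega)}\,d\omega .$$

Then $\langle y_k,e_k\rangle=1$. The sequence $\{e_k\}$ is bounded, and $e_k\rightharpoonup0$ by the uniform convergence above and the Riemann–Lebesgue lemma. We show that there is $c_k\in[\frac12,1)$ with

$$\langle w_j,e_k\rangle\le c_k\quad\text{and}\quad\langle v_j,e_k\rangle\le c_k\qquad\text{for all }j. \tag{13}$$

For $j\ge k$, both quantities are at most $\int_0^1|v_k/y_k|\,d\omega<1$. It remains to show that they are below $1$ for each of the finitely many $j<k$.

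Let $x=(1-i\theta\chi_j)w_j$ with $\theta\in\{0,1\}$, and let $Q=\sum_{l=j}^{k-1}\lambda_l^2\le2\varepsilon$. By (12),

$$x/y_k=e^{i\Theta\omega}\big(1+\tfrac12P\omega^2\big)+O(\varepsilon Q),$$

where

$$\Theta=\sum_{l=j}^{k-1}\tau_l-\theta\lambda_j+2\lambda_k,\qquad P=0.19\,Q+\theta\lambda_j^2-4\lambda_k^2 .$$

Telescoping gives $\lambda_j-\lambda_k\le\frac12\sum_{l=j}^{k-1}\lambda_l$ and $\lambda_j^2-\lambda_k^2\le\frac34Q$. Hence, for small $\varepsilon$,

$$\Theta\ge1.3\sum_{l=j}^{k-1}\lambda_l\ge1.3\sqrt Q,\qquad-4Q\le P\le Q .$$

The bounds on $P$ give

$$\big(1+\tfrac12P\omega^2\big)\cos\Theta\omega\le1+\tfrac12Q\omega^2-(1-2Q)(1-\cos\Theta\omega).$$

Also $\frac{\sin\Theta}{\Theta}\le\frac{\sin a}{a}$ whenever $0<a\le\pi/2$ and $\Theta\ge a$. Integrating and taking $a=1.3\sqrt Q$, we obtain

$$\langle x,e_k\rangle\le1+\frac Q6-(1-2Q)\Big(1-\frac{\sin\Theta}\Theta\Big)+O(\varepsilon Q)\le1-\frac{0.69}{6}Q+O(\varepsilon Q)<1 .$$

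This proves (13).

*The operator.* With $t_+=\max\{t,0\}$, define

$$\mathcal Bx=Sx+\sum_{k\ge1}\frac{2}{(1-c_k)^2}\big(\langle x,e_k\rangle-c_k\big)_+\,e_k .$$

Since $\{e_k\}$ is bounded and weakly null and $c_k\ge\frac12$, every point has a neighbourhood on which all but finitely many terms vanish. Each term is monotone and Lipschitz. So $\mathcal B$ is monotone and locally Lipschitz, and $\mathcal B0=0$.

By (13), $\mathcal B$ agrees with $S$ at every $w_j$ and $v_j$. Since $\lambda_k\le\sigma$, the step $\lambda_k$ therefore satisfies (4) at $w_k$.

Now let $2\lambda_k\le\lambda\le1$ and $y=w_k-\lambda Sw_k$. The point $y_k$ lies on the segment from $w_k$ to $y$, and $\langle w_k,e_k\rangle\le c_k<1=\langle y_k,e_k\rangle$. Hence $\langle y,e_k\rangle\ge1$. All terms of $\mathcal B$ are monotone, so the $k$-th term alone gives

$$\langle\mathcal By-\mathcal Bw_k,y-w_k\rangle\ge2 .$$

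If $\lambda$ satisfied (4), this quantity would be at most $\sigma\lambda\|Sw_k\|^2<2$. So the line search rejects every trial larger than $\lambda_k$ and accepts $\lambda_k$. By induction, Algorithm 1 applied to $\mathcal B$ generates exactly the orbit above, which has no weak limit.

## 6 Conclusion

The convergence of the inertial contraction-type method follows from the decrease of $\|z_k-p\|^2+\|z_k-u_k\|^2$. The weak convergence theorem of [5] holds once its inertial bound is replaced by the optimal bound (3) and, in infinite dimensions, (A5) is added. Neither correction can be left out. The residual rate, under strict inequality in (3), and strong convergence for strongly monotone $\mathcal A$ both hold with $\mathcal B$ merely continuous.

## References

1. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001), 3–11.
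2. M. M. Alves, J. Eckstein, M. Geremia, J. G. Melo, Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM splitting algorithms, arXiv:1904.10502.
3. H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, *SIAM J. Optim.* 28 (2018), 849–874.
4. H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, *Math. Program.* 184 (2020), 243–287.
5. F. Babu, S. S. Irfan, J.-C. Yao, X. Zhao, Non-Lipschitz inertial contraction-type method for monotone variational inclusion problems, arXiv:2604.07241 (April 2026).
6. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
7. L. M. Briceño-Arias, D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, arXiv:1703.03436.
8. E. Ghadimi, H. R. Feyzmahdavian, M. Johansson, Global convergence of the heavy-ball method for convex optimization, *Proc. European Control Conference*, 2015.
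9. J. J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.
10. F. Muñoz García, F. Roldán, Forward-reflected-backward algorithm with linesearch, arXiv:2607.20113.
11. Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27 (1983), 372–376.
12. R. T. Rockafellar, Local boundedness of nonlinear, monotone operators, *Michigan Math. J.* 16 (1969), 397–407.
13. M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.* 6 (1999), 59–70.
14. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000), 431–446.
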